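# The Optimal Error Floor of Quantized Linearized Consensus ADMM under Predetermined Penalty Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized Quantized Linearized Consensus ADMM (DQLCA) converges to a neighborhood of the optimal solution. We determine how far this neighborhood can be shrunk by varying the penalty parameter over time. The penalties are positive, common to all nodes, fixed in advance and independent of the dimension $n$. Guarantees must hold in every dimension and for all smooth, strongly convex costs with condition number $\kappa$. At quantization level $\Delta$, the best constant penalty gives a radius of order $\kappa\sqrt n\Delta$. We prove that, as $\kappa\to\infty$, the best schedule gives $\kappa^{\beta^*+o(1)}\sqrt n\Delta$, where
$$\beta^*=\frac{2-\alpha}{3-2\alpha}\approx0.8504,\qquad \alpha=\log_{1+\sqrt2}2 .$$
The upper bound uses a variant of the silver stepsize schedule that tolerates errors in the iterates. The lower bound uses only the algorithm's own rounding errors and holds on every network. We also find the optimal exponent of the convergence time for each radius exponent in $[\beta^*,1)$.

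## I. Introduction

Nodes that solve an optimization problem over bandwidth-limited links must round their messages. With a fixed quantization level, many algorithms then stop improving at some distance from the solution, called the error floor. On ill-conditioned problems the floor can exceed the quantization level by a large factor. This paper studies that factor for the DQLCA algorithm of Han, Du, Johansson and Rikos [1].

**Existing Literature.** DQLCA combines a linearized ADMM step with the finite-time quantized averaging protocol of [2]. For a sufficiently large constant penalty, [1] establishes linear convergence to a neighborhood of the solution. Quantized averaging was combined with gradient descent in [3] and with Nesterov momentum in [4]. The objective bound of [4] gives the radius $8\kappa\sqrt n\Delta$. The floor is removed in [5] by refining the quantizer, whereas we keep it fixed.

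A separate literature accelerates exact gradient descent through its stepsizes. The silver schedule of Altschuler and Parrilo [6] has convergence time of order $\kappa^{\alpha}$, and [7], [8] give rules for composing such schedules. Following [9], [10], the silver exponent was proved optimal in [11]–[13]. Stability of long steps under additive errors is known for quadratic costs [14], while [15], [16] study relative and stochastic gradient errors. Error accumulation in fast methods with inexact oracles is analyzed in [17]. To our knowledge, the smallest floor attainable by a schedule with rounded iterates has not been determined.

**Contribution.** Put $T(\beta)=1-(1-\alpha)(2\beta-1)$, so that $T(\beta^*)=\beta^*$ and $T(1)=\alpha$.

**A.** For each $\beta\in[\beta^*,1]$ we construct a periodic schedule with radius $\kappa^{\beta+o(1)}\sqrt n\Delta$ and convergence time $\kappa^{T(\beta)+o(1)}$ (Theorem 1). Nothing in DQLCA changes except its penalty.

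**B.** No predetermined, dimension-independent schedule guarantees a radius exponent below $\beta^*$. With radius exponent $\beta<1$, none guarantees a time exponent below $T(\beta)$ (Theorem 2).

## II. Notation and Background

The norm is Euclidean and the floor acts componentwise. We write $t_+=\max\{t,0\}$, $\mathbf 1$ for the all-ones vector and $\mathbf e$ for the first unit vector. The projection onto a closed convex set $\mathcal K$ is $\Pi_{\mathcal K}$. Both $\Pi_{\mathcal K}$ and $I-\Pi_{\mathcal K}$ are gradients of convex 1-smooth functions.

### A. Quantized Averaging

The network is a digraph with $N\ge2$ nodes. On inputs $v_1,\dots,v_N\in\mathbb R^n$, the protocol of [2], in the form of [1, Algorithm 2], terminates with probability one and gives every node
$$\mathcal Q(v_1,\dots,v_N)=\Delta\Big\lfloor\frac1N\sum_i\lfloor v_i/\Delta\rfloor\Big\rfloor. \tag{1}$$
Indeed, in each coordinate a weighted mean of the nodes' ratios always equals the mean of the rounded inputs. The protocol returns $m\Delta$ only when these ratios lie in $[m,m+1]$ and one is below $m+1$. The output (1) is within $2\sqrt n\Delta$ of the true average.

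## III. Problem Formulation

The nodes seek the minimizer $z^*$ of $f=\frac1N\sum_if_i$, where $f_i:\mathbb R^n\to\mathbb R$ is known only to node $i$.

**Assumption 1.** The digraph is strongly connected. The nodes know its diameter and the level $\Delta$, and start from a common estimate $z^{[0]}$.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth. We set $\kappa=L/\mu$.

A *schedule* is a deterministic sequence of penalties $\rho_k>0$. It may depend on $\mu$, $L$, $\Delta$ and the network, but not on $n$, the costs or the iterates. Let $z^{[k]}$ be the common estimate after $k$ iterations. We study guarantees
$$\|z^{[k]}-z^*\|\le Ce^{-k/\tau}\|z^{[0]}-z^*\|+E\sqrt n\Delta \tag{2}$$
that hold for all $k$, $n$, costs and initial points.

Let $\mathcal E_k$ be the supremum of $\|z^{[k]}-z^*\|/(\sqrt n\Delta)$ over all dimensions, costs and initial points with $\|z^{[0]}-z^*\|\le\sqrt n\Delta$. The *floor* of the schedule is
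$$\mathcal E=\limsup_{k\to\infty}\mathcal E_k .$$
Any guarantee (2) with finite $C$ and $\tau$ has $E\ge\mathcal E$.

## IV. Overview of Quantized Linearized Consensus ADMM

### A. The Iteration

With penalty $\rho_k$, DQLCA performs
$$\begin{aligned}
\hat x_i^{[k+1]}&=z^{[k]}-\big(\nabla f_i(z^{[k]})+\hat\lambda_i^{[k]}\big)/\rho_k,\\
z^{[k+1]}&=\mathcal Q\big((\hat x_i^{[k+1]}+\hat\lambda_i^{[k]}/\rho_k)_i\big),\\
\hat\lambda_i^{[k+1]}&=\hat\lambda_i^{[k]}+\rho_k\big(\hat x_i^{[k+1]}-z^{[k+1]}\big).
\end{aligned}$$
The dual variables cancel in the argument of $\mathcal Q$. With the *steps* $h_k=1/\rho_k$, we obtain
$$z^{[k+1]}=z^{[k]}-h_k\nabla f(z^{[k]})+e_k,\qquad\|e_k\|\le2\sqrt n\Delta. \tag{3}$$
If all $f_i$ equal $f$ and $\Delta=1$, then
$$z^{[k+1]}=\lfloor z^{[k]}-h_k\nabla f(z^{[k]})\rfloor. \tag{4}$$

### B. Constant Penalties

**Lemma 1.** *Let $\kappa\ge4$ and $\rho_k\equiv\rho$. If $\rho<L/2$, then $\mathcal E=\infty$. If $\rho\ge L/2$, then $\mathcal E\ge\rho/(2\mu)$. If $\rho\ge L$, then $\mathcal E\le2\rho/\mu$.*

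*Proof.* Scale so that $\Delta=1$. For $\rho<L/2$, iteration (4) on $\frac L2\|x\|^2$ diverges from $M\mathbf e$ when $M$ is a large integer and $n=M^2$.

For $\rho\ge L/2$, take $n=1$ and $f_i(x)=\frac\mu2x^2+c_ix$, with $c_1=-c_2=\rho/2$ and all other $c_i=0$. Start at $z^*=0$. By (1), $z$ decreases by one while $-\mu z/\rho\in[0,\frac12)$. It then stays fixed, with $-\mu z/\rho\in[\frac12,1)$.

For $\rho\ge L$, the gradient step in (3) contracts by the factor $1-\mu/\rho$. ∎

Thus the best constant penalty has floor $\Theta(\kappa)$. Under the condition $\rho>L^2/\mu$ of [1, Theorem 1], the floor exceeds $\kappa^2/2$.

## V. Linearized Consensus ADMM with a Penalty Schedule

### A. Schedule Development

A *block* is a finite list of steps, and its *size* is one plus their sum. A pair $(s,t)$ of positive numbers is an *admissible split* if
$$s+t\le1<s+t+st .$$
The *join* of a left block of size $sa$ and a right block of size $ta$ places the step $1+(1-s-t)a$ between them. The result has size $a$.

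A *template* is a finite binary tree with an admissible split at each internal vertex. The *fraction* $r_l$ of a leaf $l$ is the product, along its path, of $s$ at left turns and $t$ at right turns. Its *weight* $w_l$ is the product of $s^2$ at left turns only. Fractions control the number of steps, and weights control the propagation of errors.

**Lemma 2.** *For every $\epsilon\in(0,1)$ there is a template with $\sum_lr_l^{\alpha+\epsilon}<1$ and $\sum_lw_lr_l^{\epsilon}<1$.*

*Proof.* See Appendix I. ∎

> **Algorithm 1: DQLCA with a periodic penalty**
>
> **Input:** a template from Lemma 2 and a size $a\ge6$.
>
> **Initialization:** Set $a_0=6/\min_lr_l$ and define the block $B(a)$ recursively.
> 1. If $a<a_0$, join the blocks of unit steps of sizes $3$ and $\lfloor a\rfloor-3$ with the middle step $1+a-\lfloor a\rfloor$.
> 2. Otherwise, put $B(r_la)$ at each leaf $l$ and perform the joins of the template.
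>
> **Iteration:** Run DQLCA with $\rho_k=L/b_{k\bmod m}$, where $B(a)=(b_0,\dots,b_{m-1})$.

**Comparison with Previous Works.** At the boundary $s+t+st=1$, the join is the composition rule of [7], [8]. With $s=t=\sqrt2-1$ throughout, it generates the convex silver schedule. The weights of that tree sum to $(1+s^2)^j$ at depth $j$, which would cost a power of $a$ in our error bound. Our templates subdivide the few heavy leaves more finely, at an arbitrarily small cost in the exponent.

### B. Convergence Analysis

**Lemma 3.** *Let $f$ be convex and 1-smooth, with minimum $f(0)=0$. Let $(h_0,\dots,h_{m-1})=B(a)$ and $x_{i+1}=x_i-h_i\nabla f(x_i)+e_i$, where $\|e_i\|\le1$. For a constant $C$ depending only on $\epsilon$ and the template,*
$$m\le Ca^{\alpha+\epsilon},\qquad \max_i\|x_i\|\le\|x_0\|+Ca^{1+\epsilon}, \tag{5}$$
$$\Big\|x_m-\sum_ie_i\Big\|^2+2(a-1)f(x_m)\le\|x_0\|^2+Ca^{2+2\epsilon}. \tag{6}$$

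*Proof.* See Appendix II. ∎

**Theorem 1 (Achievable floor).** *Suppose Assumptions 1 and 2 hold. Let $\epsilon\in(0,1)$ and $\beta\in[\beta^*,1]$, and let $\kappa$ be sufficiently large in terms of $\epsilon$. Algorithm 1, with $a=\kappa^{2\beta-1}$ and a fixed template for $\epsilon/2$, satisfies (2) with*
$$C=2,\qquad\tau=\kappa^{T(\beta)+\epsilon},\qquad E=\kappa^{\beta+\epsilon}.$$

*Proof.* See Appendix III. ∎

The proof uses only (3) and the curvature of $f$. If the nodes have different constants $\mu_i,L_i$, as in [1], one may take $\mu$ and $L$ to be their averages.

### C. Lower Bound

In this subsection and its proofs we rescale so that $\Delta=1$ and $L=\mu+4$. Thus $\mu=4/(\kappa-1)$. Let $\mathcal H_c$ be the class of functions $\frac\mu2\|x\|^2+\psi(x)$ with $\psi$ convex and $c$-smooth and $\nabla\psi(0)=0$.

A *window* is an index range $j\le k<K$ with $1\le j<K$ and $\mu\sum_{k=j}^{K-1}h_k\le\frac1{16}$. Within a window, $\prod(1-\mu h_k)\ge\frac{15}{16}$.

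The first lemma shows that rounding errors can be switched on at any chosen time.

**Lemma 4.** *Let $1\le j\le K$ and $F\in\mathcal H_3$. Let $x_j\in\{0,-1\}^n$ and $x_{k+1}=\lfloor x_k-h_k\nabla F(x_k)\rfloor$ for $k\ge j$. Then $\|x_K\|\le\mathcal E_K\sqrt n$. In particular, $\mathcal E_K\ge1$.*

*Proof.* See Appendix IV. ∎

**Lemma 5.** *There is an absolute constant $C_0$ such that every window with $\mu(K-j)\le1/8000$ satisfies*
$$K-j\le3\mathcal E_K,\qquad\sum_{k=j}^{K-1}h_k^2\le C_0\mathcal E_K^2 .$$

*Proof.* See Appendix V. ∎

**Lemma 6.** *Fix $\nu\in[0.7,\alpha)$ and let $\mu$ be sufficiently small in terms of $\nu$. Suppose $\mathcal E_k\le E$ for all $k\ge k_0\ge1$. Then $h_k\le12E$ for $k\ge k_0$. For every $v>0$, a window of $m$ steps starting at or after $k_0$ contains at most*
$$\log_2(32E^2)+C_\nu mv^{-\nu}$$
*steps with $h_k\ge v$, where $C_\nu$ depends only on $\nu$.*

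*Proof.* See Appendix VI. ∎

Together these lemmas say that a small floor requires few iterations per window, few very long steps, and a limited supply of steps at every intermediate scale. The steps of a maximal window must nevertheless sum to order $\kappa$.

**Theorem 2 (Optimality).** *Suppose Assumptions 1 and 2 hold. Let $\epsilon>0$ and $\beta\in(0,1)$, and let $\kappa$ be sufficiently large in terms of $\epsilon$ and $\beta$. For every network, level $\Delta$ and schedule:*

*(a) the floor satisfies $\mathcal E\ge\kappa^{\beta^*-\epsilon}$;*

*(b) if (2) holds with $E=\kappa^\beta$ and any finite $C$, then $\tau\ge\kappa^{T(\beta)-\epsilon}$.*

*Proof.* See Appendix VII. ∎

**Remark 1.** The hard instances give every node the same cost. The cost and its dimension depend on the schedule and on the iteration at which the error is measured. Theorem 2 therefore concerns guarantees that are uniform over instances and dimensions. It does not cover adaptive or random penalties, momentum, error feedback or a modified quantizer.

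## VI. Conclusions and Future Directions

Predetermined penalty schedules lower the worst-case floor of DQLCA from order $\kappa$ to $\kappa^{\beta^*+o(1)}$, and no further. Approaching the silver convergence time $\kappa^\alpha$ forces the floor exponent back to one. These results are asymptotic in $\kappa$, and we have not optimized the constants. Open questions include the subpolynomial factors, the floor in a fixed dimension, and the effect of adaptive penalties.

## Appendix I: Proof of Lemma 2

A *comb* with parameter $x\in(0,1)$ applies the split $(x,1-x)$ a total of $J$ times, each time to the right child. Its leaves have fractions $x(1-x)^k$ for $k<J$, each with weight $x^2$. One further leaf has fraction $(1-x)^J$ and weight 1. Since $1-(1-x)^c\ge cx$ for $c\in(0,1]$, a large $J$ gives
$$\sum wr^\epsilon\le2x/\epsilon,\qquad\sum r^\alpha\le x^{\alpha-1}/\alpha+1\le3x^{-1/4}.$$

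Let $\varphi=1+\sqrt2$. Take the complete tree of depth $j$ with all splits $(1/\varphi,1/\varphi)$. Each leaf has $r_l^\alpha=2^{-j}$. Replace leaf $l$ by such a comb with
$$x_l=\frac{\epsilon}{4(1+2^jw_l)} .$$
The resulting tree satisfies $\sum wr^\epsilon\le\sum_l2w_lx_l/\epsilon\le\frac12$. Moreover,
$$2^{-j}\sum_l(2^jw_l)^{1/4}=\Big(\frac{1+\varphi^{-1/2}}{2^{3/4}}\Big)^j\le1,$$
because $1+\varphi^{-1/2}<1.65<2^{3/4}$. Hence
$$\sum r^\alpha\le3\cdot2^{-j}\sum_lx_l^{-1/4}\le6(4/\epsilon)^{1/4}.$$
All fractions are at most $\varphi^{-j}$, so $\sum r^{\alpha+\epsilon}<1$ for large $j$. Finally, replace $1/\varphi$ by a slightly larger number. All splits become admissible, and both strict inequalities persist. ∎

## Appendix II: Proof of Lemma 3

Put
$$g_i=\nabla f(x_i),\quad p_i=x_i-g_i,\quad\phi_i=f(x_i)-\tfrac12\|g_i\|^2,\quad\ell_i(x)=\phi_i+\langle g_i,x-p_i\rangle .$$
A convex 1-smooth function satisfies [19, Theorem 2.1.5]
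$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2 .$$
Applied to the iterates and the minimizer, this gives
$$\ell_i(p_j)\le\phi_j,\qquad\ell_i(0)\le0,\qquad\phi_i\ge0. \tag{7}$$

For a block of size $a$ with $m$ steps, let $d=\sum_{i<m}h_ig_i$ and
$$P=\sum_{i<m}h_i\big(\ell_i(x_0)-\phi_m\big)-\tfrac12\|d\|^2-\tfrac{a^2-1}2\|g_m\|^2 .$$
Without errors, $P\ge0$ is the type of certificate used in [7], [8]. Call the block *$(\eta,\xi)$-robust* if $P\ge-a^2(\eta\|g_m\|+\xi)$ on every perturbed trajectory. The empty block is $(0,0)$-robust. Since $\ell_i(0)\le0$, robustness implies
$$\|x_0-d\|^2+2(a-1)\phi_m+(a^2-1)\|g_m\|^2\le\|x_0\|^2+2a^2(\eta\|g_m\|+\xi). \tag{8}$$

**Step 1: robustness of a join.** Join blocks of sizes $a_1=sa$ and $a_2=ta$. Let their parameters be $(\eta_1,\xi_1)$ and $(\eta_2,\xi_2)$, and their certificates $P_1$ and $P_2$. The middle step is $1+u$, where $u=a-a_1-a_2$. In Steps 1 and 2, constants depend only on $(s,t)$ and are uniform on compact sets of admissible splits.

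Let the middle step lead from $x_j$ to $x_{j+1}$, and let $d_1,d_2$ be the vectors $d$ of the two blocks. Write
$$g=g_j,\quad b=g_m,\quad c=\frac{d_2+b}{a_2},\quad\delta=\phi_j-\phi_m,\quad R=a^2(\|g\|+\|b\|+\|c\|).$$
All our steps are at least 1, so every partial sum of errors has norm at most $a$. Up to such sums,
$$x_0-d_1=x_j,\quad x_0-d_1-(1+u)g=x_{j+1},\quad p_j=x_{j+1}+ug,\quad p_m=x_{j+1}-a_2c .$$
Expanding $\|d_1+(1+u)g+d_2\|^2$ in the definition of $P$ gives
$$P\ge P_1+P_2+(a-a_2)\Big[\delta+\tfrac{a_1-u}2\|g\|^2-\tfrac{a+a_2}2\|b\|^2\Big]-R. \tag{9}$$

With sums taken over the right block, (7) yields
$$\sum h_i\ell_i(p_j)+\ell_m(p_j)\le a_2\phi_j,\qquad\sum h_i\ell_i(p_m)\le(a_2-1)\phi_m,\qquad\ell_j(p_m)\le\phi_m .$$
After substituting the definition of $P_2$, these show respectively that each of
$$\begin{aligned}
I_1&=a_2\delta-P_2-\tfrac{a_2^2}2(\|b\|^2+\|c\|^2)-ua_2\langle c,g\rangle,\\
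I_2&=\tfrac{a_2^2}2(\|c\|^2-\|b\|^2)-P_2,\\
I_3&=a_2\big(u\|g\|^2+a_2\langle c,g\rangle-\delta\big)
\end{aligned}$$
is at least $-R$.

Set $\zeta=a_1/(a_2+u)$ and
$$\sigma=\zeta-\frac{(1+\zeta)u}{a_2}=\frac{a_1a_2-ua}{a_2(a_2+u)} .$$
Admissibility gives $0<\sigma\le\zeta$. Comparing coefficients shows that $a_2$ times the bracket in (9) equals
$$(1+\zeta)I_1+(1+\zeta-\sigma)I_2+\zeta I_3+\frac{a+a_2}{a_2}P_2+\frac{\sigma a_2^2}2\|c-g\|^2 .$$
The total coefficient of $P_2$ in (9) is therefore $a^2/a_2^2$.

The quantities $I_2+R$ and $P_2+a_2^2(\eta_2\|b\|+\xi_2)$ are nonnegative. Their sum is at least $\frac{a_2^2}2(\|c\|^2-\|b\|^2)$, and hence at least $\frac{a_2^2}2(\|c\|-\|b\|)_+^2$. With $\omega=\|c-g\|+(\|c\|-\|b\|)_+$, we obtain, for some $c_0>0$,
$$\frac P{a^2}\ge-s^2(\eta_1\|g\|+\xi_1)-(\eta_2\|b\|+\xi_2)+c_0\omega^2-\frac{CR}{a^2}.$$
Both $\|g\|$ and $\|c\|$ are at most $\|b\|+\omega$. Minimizing over $\omega$ shows that the join is robust with
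$$\eta=s^2\eta_1+\eta_2+C,\qquad\xi=s^2\xi_1+\xi_2+C(1+\eta_1)^2. \tag{10}$$

**Step 2: the start of the right block.** By (7), $\langle g,x_j\rangle\ge\|g\|^2$. Thus
$$\|x_0-d_1-(1+u)g\|^2\le\|x_0-d_1\|^2+(u^2-1)\|g\|^2+2a^2\|g\| .$$
Insert (8) for the left block. The coefficient of $\|g\|^2$ becomes $u^2-a_1^2$, which is at most $-(1-t^2)s^2a^2$ because $u<ta_1$. Maximizing over $\|g\|$ gives
$$\|x_{j+1}\|\le\|x_0\|+Ca\big(1+\eta_1+\sqrt{\xi_1}\big). \tag{11}$$

**Step 3: recursion.** Blocks of unit steps arise from empty blocks by joins with $u=0$. The base join in Algorithm 1 has $a_1a_2-ua\ge2$. Consequently all splits used lie in one compact set of admissible splits, and the base blocks have bounded parameters.

For $a\ge a_0$, counting steps and applying (10) gives
$$m(a)+1=\sum_l\big(m(r_la)+1\big),\qquad\eta(a)\le\sum_lw_l\eta(r_la)+C .$$
By Lemma 2 and induction, $m(a)=O(a^{\alpha+\epsilon})$ and $\eta(a)=O(a^\epsilon)$. Then (10) gives
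$$\xi(a)\le\sum_lw_l\xi(r_la)+Ca^{2\epsilon},$$
so $\xi(a)=O(a^{2\epsilon})$. The same bounds hold at internal vertices of the template, whose sizes are comparable to $a$.

Now use
$$2(a-1)\phi_m+(a^2-1)\|g_m\|^2=2(a-1)f(x_m)+a(a-1)\|g_m\|^2$$
in (8). The last square absorbs $2a^2\eta\|g_m\|$ at a cost $O(a^2\eta^2)$, which proves (6).

Finally, expand $B(a)$ down to empty blocks. Each iterate is the starting point of one of them. Sizes decrease geometrically along the path to it, and only right turns change the starting point. Summing (11) along this path proves (5). ∎

## Appendix III: Proof of Theorem 1

Translate and rescale so that $z^*=0$, $f(0)=0$, $L=1$ and $2\sqrt n\Delta=1$. By (3), Lemma 3 applies to every period, with $\epsilon/2$ in place of $\epsilon$. For large $\kappa$ we have $6\le a\le\kappa$.

Let $R_w=\|z^{[wm]}\|$. Strong convexity and (6) give
$$R_{w+1}^2-2mR_{w+1}+\frac{5a}{6\kappa}R_{w+1}^2\le R_w^2+Ca^{2+\epsilon}.$$
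Since $2mR\le\frac a{3\kappa}R^2+3\kappa m^2/a$, it follows that
$$\Big(1+\frac a{2\kappa}\Big)R_{w+1}^2\le R_w^2+Ca^{2+\epsilon}+\frac{3\kappa m^2}a .$$
Iterate this inequality, take square roots, and use (5) within each period:
$$\|z^{[k]}\|\le2\exp\Big(-\frac{ka}{6\kappa m}\Big)\|z^{[0]}\|+C\Big(a^{\epsilon/2}\sqrt{\kappa a}+\frac{\kappa m}a\Big).$$
Here $\sqrt{\kappa a}=\kappa^\beta$ and $\kappa m/a\le C\kappa^{T(\beta)+\epsilon/2}$. Since $T(\beta)\le\beta$ for $\beta\ge\beta^*$, the theorem follows. ∎

## Appendix IV: Proof of Lemma 4

We add coordinates that act as a timer. Let $H$ be diagonal with $K+1$ distinct entries in $[\mu,\mu+3]$. The vectors
$$p_k=\prod_{l<k}(I-h_lH)\mathbf 1,\qquad0\le k\le K,$$
are the values of polynomials of degrees $0,\dots,K$ at distinct points, so they are linearly independent. Choose $w$ with $w^\top p_{j-1}=1$ and $w^\top p_k=0$ for all other $k\le K$.

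Let $\bar F$ be the sum of $r$ copies of $F$ on disjoint coordinates, and let $\bar x_k$ consist of $r$ copies of $x_k$. Give every node the cost
$$f(y,x)=\tfrac12y^\top Hy+\bar F(x)+\tfrac\delta2\Big(\frac{w^\top y}M-\delta\,\bar x_j^\top x-\frac12\Big)_+^2$$
and start at $(M\mathbf 1,0)$. Choose a large integer $M$, then a large $r$, then a small $\delta>0$. With these choices $f\in\mathcal H_4$, and the initial distance $M\sqrt{K+1}$ is at most $\sqrt{K+1+rn}$.

We claim that, up to time $K$, the expression in parentheses is within $\frac14$ of $w^\top p_k-\frac12$. We also claim that the $x$-part is $0$ for $k<j$ and $\bar x_k$ for $k\ge j$. Both follow by induction.

- Each $y$-update differs from multiplication by $I-h_kH$ by at most $\sqrt{K+1}+1$. Hence $\|y_k-Mp_k\|$ is bounded independently of $M$, $r$ and $\delta$. The term $\delta\bar x_j^\top x$ is negligible for small $\delta$.
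- The last term of $f$ is therefore active only at time $j-1$. At that time the $x$-update is $\lfloor c\,\bar x_j\rfloor$ for some $c\in(0,1)$, and this equals $\bar x_j$.

Thus $\sqrt r\|x_K\|\le\mathcal E_K\sqrt{K+1+rn}$. Let $r\to\infty$. The choice $j=K$, $x_j=-\mathbf 1$ gives $\mathcal E_K\ge1$. ∎

## Appendix V: Proof of Lemma 5

We first construct one random coordinate, then find a convex cost that generates many independent copies of it.

**The process.** Let $t=10^{-3}$. With a fair sign $\sigma$, put $Z_j=(\sigma-1)/2$ and $W_j=\sigma/6$. For $j\le k<K$, set
$$G_k=\tfrac t2W_k+\Xi_k,\qquad Y_k=(1-\mu h_k)Z_k-h_kG_k,\qquad Z_{k+1}=\lfloor Y_k\rfloor,$$
where $\Xi_k$ and $W_{k+1}$ use fresh randomness as follows.

- *Long step, $h_k\ge1/(3t)$.* Let $U,U'$ be independent and uniform on $[-\frac12,\frac12]$. Set $\Xi_k=(U+U')/h_k$ and $W_{k+1}=Z_{k+1}-Y_k+\frac12$. This is triangular dither [18]: given the past and either one of $U,U'$, the variable $W_{k+1}$ is uniform on $[-\frac12,\frac12]$.
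- *Short step, $h_k<1/(3t)$.* Draw a fair sign $\sigma_k$. Independently, let $(A,B)$ be $(t,\frac23)$ or $(2t,-\frac13)$ with equal probability. Set $\Xi_k=-\sigma_kA$ and $W_{k+1}=\sigma_kB$.

Always $|G_k|\le4t$, so $|Z_{k+1}|\le|Z_k|+4th_k+1$. The hypotheses then give $\mu|Z_k|\le t/2$, and hence $|\mu Z_k+\frac t2W_k|<t$. A short step therefore satisfies $Z_{k+1}=Z_k+(\sigma_k-1)/2$.

**Correlations.** In both cases $\Xi_k$, $W_{k+1}$ and $\Xi_kW_{k+1}$ have mean zero given the past. Also $\mathbb E[W_kZ_k]=\frac1{12}$ and $\mathbb EW_k^2\ge\frac1{36}$. Thus the $G_k$ are centered and pairwise orthogonal, and
$$t^2/144\le v_k:=\mathbb EG_k^2\le16t^2<\gamma:=t/24 .$$
We have $\mathbb E[G_kZ_l]=0$ for $l<k$, and $\mathbb E[G_kZ_k]=\gamma$. Next,
$$\mathbb E[G_kZ_{k+1}]=\begin{cases}(1-\mu h_k)\gamma-h_kv_k&\text{for a long step},\\ \gamma-3t/4&\text{for a short step}.\end{cases}$$
Let $\theta_l=1-\mu h_l$ for a long step and $\theta_l=1$ for a short one. Then
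$$\mathbb E[G_kZ_{l+1}]=\theta_l\,\mathbb E[G_kZ_l]\quad(l>k),\qquad\mathbb EZ_{l+1}=\theta_l\,\mathbb EZ_l-\tfrac12. \tag{12}$$
Consequently, for all $l\ne k$ in the window,
$$\mathbb E[G_k(Z_k-G_k)]=\gamma-v_k>\max\big\{0,\ \mathbb E[G_k(Z_l-G_l)]\big\}. \tag{13}$$

**The cost.** Collect $n$ independent copies of $Z_k,G_k$ into vectors $x_k,g_k$. By the law of large numbers, the empirical versions of (13) hold almost surely for all large $n$. They say that $x_k-g_k$ is the projection of $x_k$ onto
$$\mathcal C=\operatorname{conv}\big(\{0\}\cup\{x_l-g_l:j\le l<K\}\big).$$
Hence $F(x)=\frac\mu2\|x\|^2+\frac12\operatorname{dist}(x,\mathcal C)^2$ belongs to $\mathcal H_1$ and has $\nabla F(x_k)=\mu x_k+g_k$. Lemma 4 gives $\mathcal E_K^2\ge\mathbb EZ_K^2$.

By (12), $|\mathbb EZ_K|\ge\frac{15}{32}(K-j)$, which proves the first claim. If $h_k\ge12/t$, then $h_kv_k\ge2\gamma$, so $|\mathbb E[G_kZ_K]|\ge\frac{15}{32}h_kv_k$. Bessel's inequality yields
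$$\mathcal E_K^2\ge\Big(\frac{15}{32}\Big)^2\frac{t^2}{144}\sum_{h_k\ge12/t}h_k^2 .$$
The remaining squares sum to at most $(12/t)^2\cdot3\mathcal E_K$. Since $\mathcal E_K\ge1$, the second claim follows. ∎

## Appendix VI: Proof of Lemma 6

Define $\lambda\in(1,2)$ by $(1+\sqrt{1+\lambda})^\nu=2$. Step 2 below adapts the bending chain of Ye and Liu [11] to the class $\mathcal H_2$; see [12] for their strongly convex lower bound. Step 3 follows the extremal argument of Jung, Cho and Yun [10]. We prove the versions needed here.

**Step 1: a small floor limits exact gradient descent.** Let $j\ge k_0$ with $h_j\ge4$, and let $F\in\mathcal H_2$ be defined on $\mathbb R^d$. Put $M=h_j\sqrt n/(16E)$. The function
$$\tfrac\mu2\|x\|^2+M^2F(y/M)+\frac14\Big(-\frac{\mathbf 1^\top x}{\sqrt n}-\frac{\mathbf e^\top y}{4E}-\frac{\sqrt n}2\Big)_+^2$$
on $\mathbb R^n\times\mathbb R^d$ belongs to $\mathcal H_3$. Start the rounded iteration from $(-\mathbf 1,0)$ at time $j$. By Lemma 4, all iterates have norm at most $E\sqrt{n+d}$.

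The first update gives
$$x=\lfloor-1+h_j(\mu+\tfrac14)\rfloor\mathbf 1\ge0,\qquad y=\lfloor M\rfloor\mathbf e .$$
Letting $n\to\infty$ shows $h_j/4-2\le E$. Since $E\ge1$, this proves $h_k\le12E$ for all $k\ge k_0$.

For $n\ge d$ we have $\|y\|\le2E\sqrt n$, so the last term is inactive whenever $x\ge0$. Within a window, the update $x\mapsto\lfloor(1-\mu h_k)x\rfloor$ preserves $x\ge0$. As $n\to\infty$, the vectors $y/M$ therefore converge to the exact gradient iterates of $F$ from $\mathbf e$ with steps $h_{j+1},h_{j+2},\dots$. Throughout a window containing $j$, these exact iterates have norm at most $8E^2$.

**Step 2: an amplifying cost.** Put
$$\delta=(1-1/\lambda)/3\le\tfrac16,\qquad C_1=(3/\delta)e^{2/\delta^2},\qquad C=9C_1/\delta .$$
In a run of consecutive steps inside a window, mark steps $b_1,\dots,b_q\ge C$ as *checkpoints*. Let $s_i$ be the sum of the unmarked steps in the gap before $b_i$. We construct $F\in\mathcal H_2$ whose exact iterates from $\mathbf e$ have, after the last checkpoint, norm at least
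$$\frac{15}{16}\prod_{i=1}^q\frac{b_i}{\lambda(C+s_i)}. \tag{14}$$

*A planar trajectory.* Consider one gap, with steps relabeled $h_0,\dots,h_{J-1}$. Let $s$ be their sum and $\pi=\prod(1-\mu h_k)$. Define
$$\mathcal K_0=\{(A,B)\ge0:A^2+(B+\delta)^2\le1\}.$$
For $\xi=(P,Q)$ with $P\ge2$ and $Q>0$, let $\vartheta=\arctan((Q+\delta)/P)$. The projection $(A,B)$ of $\xi$ onto $\mathcal K_0$ is $(\cos\vartheta,\sin\vartheta-\delta)$ if $\sin\vartheta\ge\delta$. Otherwise it is $(\sqrt{1-\delta^2},0)$. In both cases $\xi\ge(A,B)$. If $B>0$, then $B\le AQ/P-\delta/2$.

Start from $\xi_J=(2,\frac2\delta\sqrt{1-\delta^2}-\delta)$, whose projection has $A=\delta$ and $B\ge1-2\delta$. Going backward, choose $\xi_k=(P_k,Q_k)$ with
$$(1-\mu h_k)\xi_k=\xi_{k+1}+h_kg_k,\qquad g_k=(A_k,B_k)=\Pi_{\mathcal K_0}(\xi_k).$$
A solution exists by Brouwer's theorem, and it satisfies $\xi_k\ge\xi_{k+1}$. The slopes $\tau_k=Q_k/P_k$ obey
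$$P_{k+1}(\tau_{k+1}-\tau_k)=h_k(A_k\tau_k-B_k)\ge0 .$$
Thus $\vartheta_k\le\vartheta_J$ and $A_k\ge\delta$. If $B_k>0$, then
$$\ln\frac{(1-\mu h_k)Q_k}{Q_{k+1}}\le\frac{h_kB_k}{Q_{k+1}}\le\frac{h_k}{P_{k+1}}\le\frac2\delta(\tau_{k+1}-\tau_k).$$
If $B_k=0$, the logarithm vanishes. Summing, with $\tau_J\le1/\delta$, gives $Q_0\le C_1$. The recursion also gives $P_0\le(2+s)/\pi$.

*The cost.* Work on $\mathbb R^{q+1}$, with coordinates $x^1,\dots,x^{q+1}$. Suppose gap $i$ starts with $x^i=\ell_i+D_i$, where $0\le\ell_i\le\delta D_i$, and with all later coordinates zero. Initially $\ell_1=0$ and $D_1=1$. Using the planar trajectory of this gap, set
$$\gamma=\frac{D_i}{8C_1/\delta+P_0}\ge\frac{\pi D_i}{C+s_i},\qquad o=\frac{\ell_i}\gamma+\frac{8C_1}\delta,\qquad\ell_{i+1}=2C_1\gamma .$$
For small $\mu$ we have $\mu Q_0\le1$ and $\mu o\le\delta/8+\mu(2C+4)\le\delta/2$. Let $w=\mu(o,-Q_0)$ and
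$$\mathcal K=\operatorname{conv}\big\{w,\ (\sqrt{1-\delta^2},-\mu Q_0),\ g_0,\dots,g_J\big\}.$$
Let $\psi$ have gradient $\Pi_{\mathcal K}-w$, and define
$$\psi_i(x)=\gamma^2\psi\big(x^i/\gamma-o,\ Q_0-x^{i+1}/\gamma\big).$$
Three properties hold.

1. $\Pi_{\mathcal K}(\xi_k)=g_k$. Indeed, $\xi_k-g_k\ge0$, and both added vertices lie componentwise below the point $(\sqrt{1-\delta^2},0)$ of $\mathcal K_0$.
2. $\partial\psi_i/\partial x^{i+1}=0$ when $x^{i+1}\ge\ell_{i+1}$. The argument of $\psi$ then lies below the bottom edge of $\mathcal K$. That edge spans the full width of $\mathcal K$, so it contains the projection.
3. $\nabla\psi_i=0$ when $x^i\le\ell_i$ and $x^{i+1}=0$. The argument of $\psi$ minus $w$ is then at most $(-8C_1/\delta,2C_1)$. Every other vertex minus $w$ has first entry at least $\delta/2$ and second entry in $[0,2]$. The inner products are nonpositive, so the projection is $w$.

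Set $F=\frac\mu2\|x\|^2+\sum_i\psi_i$. Each coordinate occurs in at most two of the $\psi_i$, and property 3 gives $\nabla F(0)=0$. Hence $F\in\mathcal H_2$.

By induction, the iterates in gap $i$ satisfy
$$x^i=\gamma(o+P_k)\ge\ell_i,\qquad x^{i+1}=\gamma(Q_0-Q_k)\le\ell_{i+1},$$
with all later coordinates zero. Indeed, properties 2 and 3 show that no other $\psi_l$ acts on these coordinates. The shift by $w$ cancels the constant part of the gradient of $\frac\mu2\|x\|^2$, and property 1 then gives the planar recursion.

The checkpoint step makes $x^{i+1}\ge(1-2\delta)\gamma b_i$. Therefore
$$D_{i+1}:=x^{i+1}-\ell_{i+1}\ge(1-3\delta)\gamma b_i=\gamma b_i/\lambda,\qquad\ell_{i+1}\le\delta D_{i+1}.$$
The factors $\pi$ of all gaps have product at least $\frac{15}{16}$, which proves (14).

**Step 3: choosing checkpoints.** We first show that, for $s,t>0$,
$$s+t+\lambda st=1\quad\Longrightarrow\quad s^\nu+t^\nu\ge1. \tag{15}$$
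Write $1+\lambda s=e^x$ and $1+\lambda t=e^{c-x}$, where $c=\ln(1+\lambda)$. By symmetry assume $x\le c/2$. The derivative of $s^\nu+t^\nu$ has the sign of $\chi(x)-\chi(c-x)$, where $\chi(x)=x-(1-\nu)\ln(e^x-1)$. Since $\chi''$ is decreasing, this difference is convex on $(0,c/2]$, and it vanishes at $c/2$. So $s^\nu+t^\nu$ first increases and then decreases. It equals 1 at both endpoints, which proves (15).

Let $u_1,\dots,u_m\ge0$. Removing a set $S$ of indices leaves $|S|+1$ possibly empty gaps. Give each gap the mass $1+\sum(1+u_k)$, summed over its indices, and define
$$\operatorname{cost}(S)=\lambda^{|S|}\,\frac{\prod\text{masses}}{\prod_{k\in S}u_k},\qquad V(u)=\min_S\operatorname{cost}(S).$$
A zero denominator means infinite cost. We claim
$$V(u)\le(m+1)^{1/\nu}. \tag{16}$$

Adding an index $k$ that splits a gap into masses $a_1,a_2$ multiplies the cost by
$$\frac{\lambda a_1a_2}{u_k(a_1+a_2+u_k)}. \tag{17}$$
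This is strictly increasing in $a_1$ and $a_2$. Hence the logarithm of the cost is submodular, strictly so for disjoint nonempty sets. Minimizing sets are therefore closed under intersection, and any two nonempty ones meet. Also, (17) is at most 1 for each member of a minimizing set, so such members have $u_k>\frac13$.

We prove (16) by induction on $m$, the case $m=0$ being trivial. For each $k$,
$$V(u)\le\lambda V(u_{<k})V(u_{>k})/u_k. \tag{18}$$
Thus the continuous function $V$ vanishes at infinity and has a maximizer.

At every maximizer, the empty set is minimizing. Otherwise all minimizing sets share an index $k$, and decreasing $u_k$ raises $V$. Some nonempty set is also minimizing, since otherwise increasing $u_1$ raises $V$.

Let $S$ be the smallest nonempty minimizing set. If it contains two indices $k,l$, replace $(u_k,u_l)$ by $(u_ke^x,u_le^{-x})$. All nonempty minimizing sets keep their cost. For a small $x$ of suitable sign, the cost of the empty set rises. This gives a maximizer at which the empty set is not minimizing, a contradiction.

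So $S=\{k\}$ and $V=a_1+a_2+u_k=\lambda a_1a_2/u_k$. By (18), $a_1=V(u_{<k})$ and $a_2=V(u_{>k})$. Applying (15) to $a_1/V$ and $a_2/V$ gives $V^\nu\le a_1^\nu+a_2^\nu\le m+1$. This proves (16).

**Step 4: counting long steps.** For $v<C$ the lemma is trivial once $C_\nu\ge C$. Let $v\ge C$, and let $j$ be the first index of the window with $h_j\ge4$. If there is none, we are done.

Suppose $q\ge1$ later steps of the window are at least $v$, and mark them as checkpoints. In each of the $q$ gaps before them, starting at $j+1$, also mark a minimizing set for $u_k=h_k/(3C)$. All marked steps are at least $C$. By Step 1, (14), (16) and the arithmetic–geometric mean inequality,
$$8E^2\ge\frac{15}{16}\Big[\frac v{3C\lambda}\Big(\frac qm\Big)^{1/\nu}\Big]^q .$$
If the bracket is at most 2, then $q\le m(6C\lambda/v)^\nu$. Otherwise $q\le\log_2(16E^2)$. Adding one for step $j$ completes the proof. ∎

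## Appendix VII: Proof of Theorem 2

Fix $\nu\in[0.7,\alpha)$ and $\beta'<1$. Suppose $\mathcal E<E\le2\kappa^{\beta'}$, with $\kappa$ large. Choose $k_0\ge1$ such that $\mathcal E_k\le E$ for all $k\ge k_0$.

From any $j\ge k_0$, take the longest window with at most $3E+1$ steps. It exists because $h_j\le12E$. Lemma 5 applies and shows that its length $m$ is at most $3E$. One more step must therefore violate the bound on $\mu\sum h_k$. Hence, over this window,
$$\sum h_k\ge\frac1{16\mu}-12E\ge\frac\kappa{100}.$$

Set $A=200C_0E^2/\kappa$. By Lemma 5, the steps larger than $A$ sum to at most $C_0E^2/A=\kappa/200$. Integrating the count of Lemma 6 over $v\in(0,A)$ bounds the sum of the other steps by
$$A\log_2(32E^2)+\frac{C_\nu}{1-\nu}\,mA^{1-\nu}.$$
The first term is $o(\kappa)$. For some $c_\nu>0$ we obtain
$$c_\nu\,\kappa\,(\kappa/E^2)^{1-\nu}\le m\le3E. \tag{19}$$

For (a), we may assume $\mathcal E\le\kappa^{0.9}$ and take $E=2\mathcal E$. Then (19) gives $E^{3-2\nu}\ge(c_\nu/3)\kappa^{2-\nu}$. Choose $\nu$ close to $\alpha$.

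For (b), take $E=2\kappa^\beta$ and divide the indices from $k_0$ onward into consecutive windows as above. Let $m_0$ be the left side of (19). Choose $\mu'\in[\mu,2\mu]$ with $\mu'h_k\ne1$ for all $k<k_0$. Apply (2) to the cost $\frac{\mu'}2x^2$ and let $z^{[0]}\to\infty$. This gives
$$\Big|\prod_{l<k}(1-\mu'h_l)\Big|\le Ce^{-k/\tau}.$$
Each window has at least $m_0$ steps and multiplies the left side by at least $\frac78$. Letting the number of windows grow yields $\tau\ge m_0/\ln(8/7)\ge m_0$. Choosing $\nu$ close to $\alpha$ proves (b). ∎
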